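# Fairness and Freshness of Oldest Packet First and Highest Age First Scheduling in Long Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oldest Packet First (OPF) and Highest Age First (HAF) have been proposed to protect distant sources in satellite relay chains, mainly on the evidence of simulations. We analyze both rules on sink trees of exponential links with Poisson sources. We find an explicit vector of per-source delays that no scheduler without packet dropping can improve, for any throughput-weighted increasing convex cost. Under preemptive OPF, packet delays concentrate on this vector. The mean-square error bound is non-asymptotic and allows arbitrary link rates and erasures. It is small for long routes with few branches, many packets in flight and no dominant link. In that regime OPF is asymptotically the fairest scheduler for delay, and we obtain the Age of Information (AoI) of the sources. On a long, uniform, error-free line there is a phase transition at load 1/2, above which a positive fraction of the sources have the same limiting AoI. On every error-free tree, HAF never leaves more sources stale than OPF, with or without preemption. On long error-free lines with comparable rates, we compute the AoI under preemptive HAF to first order and show that its gain over OPF is linear in the number of hops.

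## I. Introduction

A remote sensor served by a low Earth orbit constellation is rarely under the same satellite as its ground station. Its reports pass from relay to relay, and each relay adds the traffic of its own footprint. For tracking services, the quantity to keep small is the Age of Information (AoI): how old the newest report at the ground station is [2]. Its value just before a delivery is the Peak AoI (PAoI).

With First Come First Serve (FCFS) relays, a distant source joins the back of the queue at every hop. Chiariotti, Vikhrova, Soret and Popovski [1] studied two remedies. Oldest Packet First (OPF) serves the packet with the earliest timestamp, and Highest Age First (HAF) serves the source with the largest age. In their simulations of a line network, OPF was the fairest of the three rules, it left the network-wide average AoI almost unchanged, and HAF lowered that average. Their analytical bounds are the same for OPF and HAF, so they cannot explain these effects. The obstacle is that packets overtake one another under both rules, and the classical independence of per-hop delays no longer applies.

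In this paper we determine what the two rules achieve in long networks, and we compare OPF with all other schedulers. Under preemptive OPF, packets are unaffected by those generated later. The delay distribution is therefore encoded in the way the network drains when its sources are switched off. We bound the draining network by a small family of *stationary* networks, in each of which only some of the sources are active. The same stationary networks limit the performance of every policy, and the two bounds meet.

Sec. II reviews earlier work and lists the contributions, and Sec. III gives the model. Sec. IV treats OPF and Sec. V treats HAF. Sec. VI evaluates the results on the line network of [1], and Sec. VII concludes.

## II. Related work and contributions

Exact multi-hop AoI results mostly concern a single source whose new packets displace old ones. Serving the freshest packet is then optimal [3], and the age can be computed for lines of bufferless servers [4], [5]. Buffered FCFS tandems are studied in [1], [6], [7]. For several flows sharing a queue, maximum-age-first scheduling combined with last-generated-first-served order is optimal when arrivals are synchronized [8]. None of these works determines the age of asynchronous sources under OPF or HAF.

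The closest result in queueing theory is due to Liu and Towsley [9]. On in-forests, they show that due-date scheduling minimizes the vector of *packet* latenesses in the sense of majorization. Our Lemma 1 is a version of their comparison. Their result gives no values for the delays and does not imply fairness among *sources*, since a policy could randomize packet delays and still equalize their means. Deadline scheduling has also been analyzed for fixed networks in heavy traffic [10], and through delay bounds on long paths [11].

We use several other known ideas. Inequality (7) is a conservation law of the kind in [12], and the vector $d$ below is Fujishige's lexicographically optimal base [13]. Variational formulas for queues in series, and comparisons with stationary systems, are established tools [14], [15]. The count in the proof of Theorem 2 is a pathwise form of the relation between AoI, PAoI and delay in [16].

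Our contributions are as follows.

- We prove that delays under preemptive OPF concentrate on the fairest possible vector, with an explicit error bound for sink trees with erasures (Theorem 1).
- We prove that HAF dominates OPF on every sample path of an error-free sink tree, with or without preemption (Theorem 2).
- For long error-free lines with comparable rates, we obtain the first-order PAoI and AoI under preemptive HAF, and a linear gain over OPF (Theorem 3).
- For the uniform error-free line under preemptive OPF, we give the limiting AoI of every source in closed form and locate a phase transition (Corollary 1).

The rules simulated in [1] do not preempt. Theorem 2 covers them fully on error-free trees. Theorem 1 covers non-preemptive OPF on error-free trees with an extra error term, which is small when queues are long. Our limits at a fixed load are proved for the preemptive rules only.

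## III. System model

### A. Network and policies

There are $K$ nodes forming a sink tree with $L$ leaves. Each node sends to its parent, and the root sends to the ground station. In a *line*, the nodes are numbered $1,\dots,K$ towards the ground station. Each of finitely many sources $s$ generates packets at one node, as a Poisson process of rate $\theta_s>0$. For a node or source $i$, we write $i\preceq j$ if node $j$ is on the route from $i$, including its first node.

Buffers are infinite. The link out of node $j$ has a Poisson clock $N_j$ of rate $\mu_j$. At each tick, the packet in service, if any, leaves the node and is erased with probability $\varepsilon_j<1$. Sources, clocks and erasures are independent. The network is *error-free* if every $\varepsilon_j=0$.

A *policy* chooses the packet in service at each node. It may use the whole past of the network, randomize and idle, but it may not drop packets. We consider policies in a stationary regime in which every packet leaves and the mean population is finite. A *non-preemptive* policy keeps a packet in service until the next tick.

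OPF serves the packet generated first. HAF serves the oldest queued packet of the source with the highest age, among sources with packets at the node. We measure this age from the generation time of the last packet of that source that the node has forwarded. The preemptive versions of both rules reconsider their choice at each arrival.

A packet at node $j$ is eventually delivered with probability $w_j=\prod_{k\succeq j}(1-\varepsilon_k)$. A source $s$ at node $j$ thus has throughput $r_s=\theta_sw_j$. Put $r(S)=\sum_{s\in S}r_s$ and $R=\sum_s r_s$. For a vector $x$ of throughputs, let $\Lambda_j(x)=\sum_{s\preceq j}x_s$. Node $j$ receives packets at rate $\Lambda_j(r)/w_j$, and we assume stability:

$$\alpha_j=\mu_j-\Lambda_j(r)/w_j>0 .$$

Let $\alpha=\min_j\alpha_j$ and $h=\max_s\sum_{j\succeq s}1/\alpha_j$. Define

$$b(x)=\sum_{j=1}^K\frac{\Lambda_j(x)}{\mu_j-\Lambda_j(x)/w_j},\qquad b(S)=b(r\mathbf 1_S). \tag{1}$$

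For $0\le x\le r$, the function $b$ is convex and supermodular, since each term is a convex function of a nonnegative linear form. Also $b(x)\le h\sum_sx_s$.

We use two classical facts.

**(F1)** Under any work-conserving policy, the queue lengths form a Jackson network. In steady state they are independent and geometric, with means $\Lambda_j(r)/(w_j\alpha_j)$, and deliveries form a Poisson process of rate $R$ [17].

**(F2)** Under FCFS, the delay of a delivered packet of source $s$ is a sum of independent exponential variables with rates $\alpha_j$, $j\succeq s$ [18]. Its mean is at most $h$ and its variance is at most $h/\alpha$.

By (F1), if only the sources in $S$ are active, $b(S)$ is the mean number of packets in the network that will be delivered. In an error-free network with given generation times and clocks, all work-conserving policies produce the same queue lengths. In particular they empty the network at the same times, which reach arbitrarily far into the past.

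### B. Delay and age

Let $T_s$ be the delay of a typical delivered packet of source $s$. Let $Y_s$ be the gap between its generation and that of the preceding delivered packet of $s$, so $Y_s$ is exponential with rate $r_s$. FCFS, OPF and HAF all deliver each source's packets in order. For such policies the PAoI is $\xi_s=Y_s+T_s$, and the average AoI is [2]

$$\bar\Delta_s=\frac1{r_s}+r_s\mathbb E[Y_sT_s]=\frac{r_s}{2}\left(\mathbb E\xi_s^2-\mathbb ET_s^2\right). \tag{2}$$

By the Cauchy–Schwarz inequality, for any constant $z$,

$$(\bar\Delta_s-1/r_s-z)^2\le 2\,\mathbb E(T_s-z)^2. \tag{3}$$

Finally, by Campbell's formula,

$$M(t)=\sum_sr_s\,\mathbb E(T_s-t)^+ \tag{4}$$

is the mean number of packets generated by time $0$ and delivered after time $t\ge0$.

## IV. Delay and Age of Information under the OPF policy

### A. The fairest delay vector

For $t\ge0$ let

$$m(t)=\max_S\,\{b(S)-t\,r(S)\},$$

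and let $S(t)$ be a maximizing set of sources. These sets decrease with $t$. To see this, write $f_t$ for the objective and take maximizers $S,S'$ at times $t<t'$. Supermodularity gives

$$f_t(S\cup S')+f_{t'}(S\cap S')\ge f_t(S)+f_{t'}(S')+(t'-t)\,r(S'\setminus S),$$

which forces $S'\subseteq S$. Also $S(t)=\emptyset$ for $t>h$. Hence

$$d_s=\int_0^\infty \mathbf 1\{s\in S(t)\}\,dt \tag{5}$$

lies in $[0,h]$ and does not depend on the choice of maximizers.

The function $m$ is convex, has slope $-r(S(t))$ almost everywhere, and vanishes for $t>h$. Moreover $(d_s-t)^+=(d_s-t)\mathbf 1\{s\in S(t)\}$. It follows that

$$m(t)=\sum_sr_s(d_s-t)^+,\qquad \sum_{s\in S(t)}r_sd_s=b(S(t)). \tag{6}$$

The accuracy of our main result is governed by

$$\delta=\frac{L\log(K+1)}{h}\left(\frac1R+\frac1\alpha\right).$$

Up to the factor $L\log(K+1)$, this compares the mean time between deliveries and the largest one-hop delay with the end-to-end delay. Below, $C$ denotes absolute constants.

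**Theorem 1.** *Consider any stable sink tree as in Sec. III.*

*(a) For every policy and every nondecreasing convex $f$ on $[0,\infty)$,*

$$\sum_sr_sf(\mathbb ET_s)\ge\sum_sr_sf(d_s).$$

*(b) If $\delta\le1$, then under preemptive OPF*

$$\sum_s\frac{r_s}R\,\mathbb E(T_s-d_s)^2\le Ch^2\sqrt\delta,\qquad \sum_s\frac{r_s}R\Big(\bar\Delta_s-\frac1{r_s}-d_s\Big)^2\le 2Ch^2\sqrt\delta .$$

*(c) In an error-free network, (b) also holds for non-preemptive OPF, with $Ch^2\sqrt\delta$ replaced by $Ch^2\sqrt\delta+2hK/R$.*

Thus preemptive OPF minimizes $\sum_s(r_s/R)f(\mathbb ET_s)$ to within $O(h\delta^{1/4})$, simultaneously for all nondecreasing convex 1-Lipschitz $f$. It does so without knowing any rates or the topology. On a line with $h$ of order $K$, and $R$ and $\alpha$ bounded below, the error is $O(K^{3/4}\log^{1/4}K)$.

All work-conserving policies satisfy $\sum_sr_s\mathbb ET_s=b(r)=\sum_sr_sd_s$. Taking $f(x)=x^2$ therefore shows that none of them has mean delays with a higher throughput-weighted Jain index than $d$. If the $r_s$ are equal, the same conclusions hold for the mean PAoI, $1/r_s+\mathbb ET_s$, among policies that deliver in order.

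### B. A lower bound for every policy

**Lemma 1.** *Let $U$ be a set of packets whose membership is known at generation.*

*(i) Given the initial number of $U$-packets at each node, preemptive priority for $U$ maximizes the expected number of $U$-packets delivered by any given time. In an error-free network it maximizes this number on every sample path.*

*(ii) In an initially empty error-free network, non-preemptive priority for $U$ maximizes this number on every sample path, among non-preemptive work-conserving policies.*

*Proof.* Let $X_j$ count the $U$-packets sent by node $j$, and let $I_j$ count those that have entered it, including the initial ones. At a tick $t$ of $N_j$,

$$X_j(t)\le\min\{X_j(t-)+1,\ I_j(t-)\},$$

with equality under preemptive priority. Under all policies, use the same coin to decide whether the $n$th $U$-packet sent by node $j$ is erased. Each coin is fresh when used, so no policy's law changes. Now $I_j$ is a nondecreasing function of the counts $X_i$ of the children of $j$. Induction over the ticks gives (i).

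In (ii), transmissions start and end at the same times under all the policies considered. The same induction applies, with $I_j$ evaluated at the start of the transmission that ends at $t$. ∎

Fix a set $S$ of sources. Let $\Phi(t)$ count their packets in the network, with weight $w_j$ for a packet at node $j$. A transmission does not change the expectation of $\Phi$ plus the number of deliveries from $S$. So, under any policy,

$$\mathbb E\Phi(t)=\mathbb E\Phi(0)+r(S)t-\mathbb E[\text{deliveries from }S\text{ in }(0,t]].$$

Take a stationary policy, and compare it with one that switches at time $0$ to preemptive priority for $S$. By Lemma 1, the stationary mean of $\Phi$ is at least the mean of $\Phi(t)$ after the switch, for every $t$. After the switch, the packets of $S$ form a Jackson network of their own. Letting $t\to\infty$, Fatou's lemma bounds the stationary mean below by $b(S)$. Little's law, applied to the packets that will be delivered, gives

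$$\sum_{s\in S}r_s\,\mathbb ET_s\ge b(S). \tag{7}$$

### C. Draining the network

We first record a maximal inequality. For $\kappa\ge1$, an *$(n,\kappa)$-sum* is a sum of independent Poisson, Bernoulli and geometric variables with total mean at most $n$, in which each geometric variable has mean at most $\kappa$.

**Lemma 2.** *Suppose that $Z_i$ is stochastically dominated by $Z_i'$ for $1\le i\le J$. Suppose that each $Z_i'$ is a constant plus a signed sum of three $(n,\kappa)$-sums, with arbitrary dependence. Then*

$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i'+C\big(\sqrt{n\kappa\log J}+\kappa\log J\big).$$

*Proof.* Let $|\eta|\le1/(4\kappa)$ and $u=e^\eta-1$, so that $u\le\eta+\eta^2$ and $|u|\le2|\eta|$. The logarithmic moment generating function of a Poisson or Bernoulli variable of mean $a$ is at most $au$. For a geometric variable it is $-\log(1-au)\le au+a^2u^2$. For a centered $(n,\kappa)$-sum it is therefore at most $5n\kappa\eta^2$.

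By Hölder's inequality, $\log\mathbb Ee^{\eta(Z_i'-\mathbb EZ_i')}\le45n\kappa\eta^2$ for $0<\eta\le1/(12\kappa)$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,

$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i'+45n\kappa\eta+\eta^{-1}\log J.$$

Optimizing over $\eta$ proves the claim. ∎

Inequality (7) implies $M\ge m$ for every policy. The central step is that OPF nearly attains this bound.

**Lemma 3.** *Under preemptive OPF, $M(t)\le m(t)+CRh(\sqrt\delta+\delta)$ for $0\le t\le h$.*

*Proof.* Call the packets present at time $0$ *old*. They move as if no other packets existed. If $G$ of them are delivered in $(0,t]$, then $M(t)=b(r)-\mathbb EG$.

*Step 1: a minimum over fronts.* Let $Q_j$ be the queue lengths at time $0$. Let $X_j(u)$ count the old packets sent by node $j$ in $(0,u]$, and let $\varphi_j(n)$ be the number of the first $n$ of them that are not erased. We take the $\varphi_j$ to be Bernoulli random walks, independent of each other, of $Q$ and of the clocks. Define

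$$\Gamma_j[I](u)=\min_{0\le\tau\le u}\{I(\tau)+N_j(\tau,u]\}.$$

Writing $i\to j$ when $i$ is a child of $j$, we have

$$X_j=\min\Big\{N_j(0,\cdot\,],\ \Gamma_j\Big[Q_j+\sum_{i\to j}\varphi_i(X_i)\Big]\Big\}. \tag{8}$$

Indeed, both terms are upper bounds. The first is attained if every tick so far has sent an old packet. Otherwise the second is attained, with $\tau$ the last tick that did not.

A *front* is a possibly empty set $F$ of nodes, no two of which are comparable under $\preceq$. Each path from a leaf to the root meets $F$ at most once, so there are at most $(K+1)^L$ fronts. Let $\mathcal D_F$ be the set of nodes whose route avoids $F$. The children of such a node lie in $F\cup\mathcal D_F$. Define

$$X_j^F=N_j(0,\cdot\,]\ \ (j\in F),\qquad X_j^F=\Gamma_j\Big[Q_j+\sum_{i\to j}\varphi_i(X_i^F)\Big]\ \ (j\in\mathcal D_F), \tag{9}$$

and let $G^F=\varphi_{\rm root}(X^F_{\rm root}(t))$. The maps $\varphi_i$ and $\Gamma_j$ commute with minima, and fronts in the subtrees of different children can be chosen separately. Expanding (8) from the leaves gives $G=\min_FG^F$, and so

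$$M(t)=\mathbb E\max_F\,\{b(r)-G^F\}. \tag{10}$$

*Step 2: separating the initial packets.* Fix $F$. Put $n_j=0$ on $F$ and $n_j=Q_j+\sum_{i\to j}\varphi_i(n_i)$ on $\mathcal D_F$. Let $B=\varphi_{\rm root}(n_{\rm root})$. This is the number of survivors when the initial packets in $\mathcal D_F$ are sent instantly along their routes. A thinned geometric variable is geometric. Hence $B$ has the law of a sum of independent geometric variables, whose means are the terms of $b(r)$ with $j\in\mathcal D_F$.

Since $\Gamma_j$ commutes with adding a constant, $X_j^F-n_j$ solves (9) with $Q=0$ and with the walks

$$\tilde\varphi_j(n)=\varphi_j(n_j+n)-\varphi_j(n_j).$$

Reveal $Q$, and then the first $n_j$ steps of each $\varphi_j$, proceeding towards the root. This determines $B$ and leaves the $\tilde\varphi_j$ as fresh independent walks. Therefore $G^F=B+V$, where $V$ is independent of $B$ and its law does not depend on the initial queues.

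*Step 3: a stationary comparison.* Let $S$ be the set of sources whose route meets $F$. Build an auxiliary network on $F\cup\mathcal D_F$ with no external sources. Each node $j\in F$ sends packets at the points of a thinning of $N_j$ of rate $\Lambda_j(r)/w_j<\mu_j$. The nodes of $\mathcal D_F$ then form a Jackson network with arrival rates $\Lambda_j(r\mathbf 1_S)/w_j$, which we start in steady state. By (F1), the number $P$ of deliveries in $(0,t]$ is Poisson with mean $t\,r(S)$.

By monotonicity, the transmission counts of the auxiliary network are at most the solution of (9) with its own initial queues. Step 2 then gives $P\le B'+V'$. Here $V'$ has the law of $V$. The variable $B'$ is distributed as a sum of independent geometric variables, whose means are the terms of $b(S)$ with $j\in\mathcal D_F$. Taking the auxiliary network independent of $B$, we get

$$b(r)-G^F\ \le_{\rm st}\ b(r)-B+B'-P .$$

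For $j\notin\mathcal D_F$, every source passing through $j$ belongs to $S$, so the $j$th terms of $b(r)$ and $b(S)$ agree. The right side therefore has mean $b(S)-t\,r(S)\le m(t)$.

Finally, $B$, $B'$ and $P$ are $(Rh,\kappa)$-sums with $\kappa=1+R/\alpha$. Since $\kappa L\log(K+1)=Rh\delta$, applying Lemma 2 to (10) completes the proof. ∎

### D. Proof of Theorem 1

*(a)* By (6) and (7), for every $t\ge0$,

$$\sum_sr_s(\mathbb ET_s-t)^+\ge b(S(t))-t\,r(S(t))=\sum_sr_s(d_s-t)^+.$$

Every nondecreasing convex $f$ is a constant plus a nonnegative mixture of the functions $(\cdot-t)^+$, so (a) follows.

*(b)* Expand $(T-d)^2=(T^2-d^2)-2d(T-d)$ and use (4)–(6):

$$\sum_sr_s\mathbb E(T_s-d_s)^2=2\int_0^\infty(M-m)\,dt-2\int_0^\infty\Big[\sum_{s\in S(t)}r_s\mathbb ET_s-b(S(t))\Big]dt .$$

The last integrand is nonnegative by (7). By Lemma 3, the interval $[0,h]$ contributes at most $CRh^2\sqrt\delta$ to the first term.

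For $t>h$, apply Lemma 1 to the packets generated by time $0$. It shows that $M(t)$ is at most its value under FCFS. By (F2),

$$2\int_h^\infty M\,dt\le\sum_sr_s\,\mathbb E\big((T_s^{\rm FCFS}-h)^+\big)^2\le \frac{Rh}{\alpha}\le\frac{Rh^2\delta}{\log2}.$$

This proves the bound on the delays, and (3) gives the bound on the AoI.

*(c)* Without preemption, a node spends at most one tick on a younger packet during each period in which it holds old packets. So $X_j$ is at least the right side of (8) minus one. In an error-free network, induction from the leaves shows that $X_j$ falls short of its preemptive value by at most $\#\{i:i\preceq j\}$, where $i$ ranges over nodes. Thus $M(t)$ grows by at most $K$, which adds at most $2hK$ to the contribution of $[0,h]$. For $t>h$ we use Lemma 1(ii), and the rest of the argument is unchanged. ∎

## V. Age of Information under the HAF policy

In this section the network is error-free, so $r=\theta$. The *key* of a packet is the generation time of the preceding packet of its source. Each source's packets stay in order, so the age that a node assigns to a source is the current time minus the key of its first queued packet. HAF is therefore the rule that serves the smallest key.

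### A. Comparison with OPF on every sample path

**Theorem 2.** *On an error-free sink tree, run HAF and OPF with the same generation times and clocks, either both with preemption or both without. Let $\Delta_s(t)$ be the AoI of source $s$ at time $t$. Then, for all $t$ and all $x\ge0$,*

$$\#\{s:\Delta_s^{\rm HAF}(t)>x\}\le\#\{s:\Delta_s^{\rm OPF}(t)>x\}.$$

*Hence every symmetric nondecreasing function of the ages is at most as large under HAF.*

*Proof.* Let $U_0$ be the set of packets generated before $t-x$, and $U_1$ the set of packets whose key is before $t-x$. Then $U_1$ consists of $U_0$ and one further packet from each source. A source has age above $x$ exactly when this further packet has not been delivered by time $t$. So the number of such sources is

$$\#\{\text{undelivered packets of }U_1\}-\#\{\text{undelivered packets of }U_0\}.$$

HAF gives priority to $U_1$, and OPF gives priority to $U_0$. Apply Lemma 1 from a time before $t-x$ at which the network is empty. The first count is no larger under HAF than under OPF, and the second is no smaller. ∎

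### B. PAoI and average AoI on a long line

Consider a line with one source at each node. For a fixed $\beta>0$, assume that

$$\beta\le K\theta_j\le1/\beta,\qquad \alpha_j\ge\beta,\qquad\mu_j\le1/\beta\qquad(1\le j\le K). \tag{11}$$

This includes the scaling used in [1], where delays and generation gaps are both of order $K$. In the rest of this section $K\ge2$, and implied constants depend only on $\beta$.

Let $\chi(p)=p(1-\log p)$, with $\chi(0)=0$, and write $\theta p=(\theta_jp_j)_j$. The counterpart of $m$ for HAF has an additional entropy term:

$$m_\xi(t)=\max_{p\in[0,1]^K}\Big\{b(\theta p)+\sum_j\big[\chi(p_j)-t\theta_jp_j\big]\Big\}. \tag{12}$$

Let $p(t)$ be a maximizer. The objective is supermodular, so the argument before (5), with coordinatewise maxima and minima, shows that $p(t)$ is nonincreasing. Define

$$c_j(t)=-\frac{\log p_j(t)}{\theta_j},\qquad \xi_j^*=\int_0^\infty\mathbf 1\{Y_j>c_j(t)\}\,dt .$$

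Thus $\xi_j^*$ is a deterministic function of the gap $Y_j$.

**Theorem 3.** *Consider an error-free line that satisfies (11), with preemptive HAF and OPF.*

*(a) Under HAF, both of the quantities*

$$\frac1K\sum_j\mathbb E(\xi_j-\xi_j^*)^2,\qquad \frac1K\sum_j\Big(\bar\Delta_j+\frac1{\theta_j}-\int_0^\infty\chi(p_j(t))\,dt\Big)^2$$

*are $O(K^{5/3}\log^2K)$.*

*(b) There is $\beta'>0$, depending only on $\beta$, such that for all large $K$*

$$\frac1K\sum_j\bar\Delta_j^{\rm HAF}\le\frac1K\sum_j\bar\Delta_j^{\rm OPF}-\beta'K .$$

*If the $\theta_j$ are equal, the corresponding averages under OPF and FCFS differ by only $o(K)$.*

We begin with some properties of (12). Let $H=\sum_j\mu_j/\alpha_j^2$. Then $h\le H=O(K)$, and $0\le\partial_jb(x)\le H$ for $0\le x\le\theta$. Since $\chi'(p)=-\log p$, the optimality conditions give $c_j(t)=(t-\partial_jb(\theta p(t)))^+$. Hence

$$(t-H)^+\le c_j(t)\le t. \tag{13}$$

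Put $t_0=H+(\log K)/\min_j\theta_j=O(K\log K)$.

For $c\ge0$ and $p=e^{-\theta_jc}$, direct integration gives

$$\mathbb P(Y_j>c)=p,\qquad\theta_j\mathbb E[Y_j\mathbf 1\{Y_j>c\}]=\chi(p). \tag{14}$$

The function $m_\xi$ is convex, has slope $-\sum_j\theta_jp_j(t)$ almost everywhere, and tends to $0$ by (13). As in (6), and using (14), we obtain

$$m_\xi(t)=\sum_j\theta_j\mathbb E(\xi_j^*-t)^+,\qquad\sum_j\theta_j\mathbb E\big[(\xi_j^*-Y_j)\mathbf 1\{Y_j>c_j(t)\}\big]=b(\theta p(t)). \tag{15}$$

We also need a formula for backlogs. A *cut* at time $t$ is a sequence $\tau_1\le\dots\le\tau_K\le\tau_{K+1}=t$. Let $U$ be a set of packets, and suppose that the number $U_j(\tau)$ of $U$-packets of source $j$ generated after $\tau$ is finite. Then

$$\#\{U\text{-packets not delivered by }t\}\ \ge\ \max_{\tau}\sum_j\big(U_j(\tau_j)-N_j(\tau_j,\tau_{j+1}]\big), \tag{16}$$

with equality if $U$ has preemptive priority. To see this, count from an arbitrarily early time at which the network is empty. Then iterate the relation $X_j(u)\le\min_{\tau\le u}\{I_j(\tau)+N_j(\tau,u]\}$, which is an equality under priority.

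In particular, let $\Pi_j$ be independent Poisson processes of rates $x_j\le\theta_j$, independent of the clocks. Then

$$\Psi(t)=\max_\tau\sum_j\big(\Pi_j(\tau_j,t]-N_j(\tau_j,\tau_{j+1}]\big) \tag{17}$$

is the population of a stationary Jackson line. By (F1), it is a sum of independent geometric variables with total mean $b(x)$.

Finally, let $M_\xi(t)=\sum_j\theta_j\mathbb E(\xi_j-t)^+$. By Campbell's formula, this is the mean number of packets with key at most $0$ that are delivered after $t$. By Lemma 1, HAF minimizes it for every $t$.

**Lemma 4.** *Under HAF, $M_\xi(t)\le m_\xi(t)+O(K^{2/3}\log K)$ for $0<t\le t_0$.*

*Proof.* Let $A_j$ be the generation process of source $j$, and let $\zeta_j$ be its first point after $0$. Let $U$ be the set of packets with key at most $0$. Then (16) is an equality, and

$$U_j(\tau)=A_j(\tau,0]+\mathbf 1\{\zeta_j>\tau\},$$

where the first term vanishes for $\tau\ge0$.

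Put $n=\lceil K^{1/3}\rceil$ and $g=t/n$. To a cut $\tau$ we associate the nondecreasing sequence $c_j=g\lfloor\tau_j^+/g\rfloor$. There are at most $(K+1)^n$ such sequences. For each of them, set $p_j=e^{-\theta_jc_j}$ and $c_j'=\min\{c_j+g,t\}$, and let $\Pi_j$ be $A_j$ thinned with retention probability $p_j$. Then

$$U_j(\tau_j)\le\mathbf 1\{\zeta_j>c_j\}+\Pi_j(\tau_j,t]-\Pi_j(c_j',t].$$

For $\tau_j\ge0$, this holds because $c_j\le\tau_j\le c_j'$. For $\tau_j<0$, it holds because $c_j=0$ and $\Pi_j=A_j$.

Consequently $M_\xi(t)\le\mathbb E\max_cZ_c$, where

$$Z_c=\sum_j\mathbf 1\{\zeta_j>c_j\}+\Psi(t)-\sum_j\Pi_j(c_j',t]$$

and $\Psi$ is given by (17) for these $\Pi_j$. Since $\chi(p_j)=p_j+\theta_jp_jc_j$,

$$\mathbb EZ_c=\sum_jp_j+b(\theta p)-\sum_j\theta_jp_j(t-c_j')\le m_\xi(t)+Rg .$$

Here $Rg=O(K^{2/3}\log K)$. Each of the three terms of $Z_c$ is an $(O(K\log K),O(1))$-sum. Lemma 2, with $\log J=O(K^{1/3}\log K)$, completes the proof. ∎

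**Lemma 5.** *Let $c_j\ge0$ and $x_j=\theta_je^{-\theta_jc_j}$. Under HAF, uniformly in the $c_j$,*

$$\sum_j\theta_j\mathbb E[T_j\mathbf 1\{Y_j>c_j\}]\ge b(x)-O(K^{2/3}\log K).$$

*Proof.* The packets of source $j$ whose gap exceeds $c_j$ form a stationary process of intensity $x_j$. By Little's law, the left side is the mean number of such packets in the network at time $0$.

Take Poisson processes $\Pi_j$ of rates $x_j$, independent of everything else. Let $\tau^*$ be a maximizing cut in (17) at $t=0$, chosen as a measurable function of these processes and the clocks. It is independent of the actual sources. Inserting it into (16) bounds the left side below by $b(x)-\mathbb EW(\tau^*)$, where

$$W(\tau)=\sum_j\big(\Pi_j(\tau_j,0]-x_j|\tau_j|\big).$$

We first bound the length of this cut. Add an independent Poisson stream of small rate $\eta$ at node 1, and evaluate (17) at the same cut. This gives $b(x+\eta e_1)\ge b(x)+\eta\,\mathbb E|\tau_1^*|$, where $e_1$ is the first unit vector. Letting $\eta\to0$ yields $\mathbb E|\tau_1^*|\le H$.

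Now let $g=K^{2/3}$, and round each $\tau_j$ down to a multiple $\hat\tau_j$ of $g$. Then $W(\tau)\le W(\hat\tau)+Rg$. Write $k(\hat\tau)=|\hat\tau_1|/g$. At most $(K+1)^k$ rounded cuts have a given value $k$. For each of them, $W(\hat\tau)$ is a centered Poisson variable of variance at most $Rkg$, so $\mathbb E\exp(K^{-1/3}W(\hat\tau))\le e^{Rk}$. With $\nu=R+\log(K+1)+1$,

$$\mathbb E\sum_{\hat\tau}\exp\big(K^{-1/3}W(\hat\tau)-\nu k(\hat\tau)\big)\le\sum_{k\ge0}e^{-k}\le2 .$$

Jensen's inequality now gives

$$\mathbb EW(\tau^*)\le Rg+K^{1/3}\big(\log2+\nu(H/g+1)\big)=O(K^{2/3}\log K).\qquad∎$$

*Proof of Theorem 3(a).* Expanding the square as in Sec. IV-D and using (15),

$$\sum_j\theta_j\mathbb E(\xi_j-\xi_j^*)^2=2\int_0^\infty(M_\xi-m_\xi)\,dt+2\int_0^\infty\Big[b(\theta p(t))-\sum_j\theta_j\mathbb E[T_j\mathbf 1\{Y_j>c_j(t)\}]\Big]dt .$$

By Lemmas 4 and 5, the interval $[0,t_0]$ contributes $O(K^{5/3}\log^2K)$.

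Beyond $t_0$, the second integrand is at most $h\sum_j\theta_jp_j(t)$, whose integral is at most $h$ by (13). In the first integral, we bound $M_\xi$ by its value under FCFS. Since $t_0\ge h+(\log K)/\theta_j$, (F2) gives

$$2\int_{t_0}^\infty M_\xi\,dt\le\sum_j\theta_j\mathbb E\big((Y_j+T_j^{\rm FCFS}-t_0)^+\big)^2\le2\sum_j\theta_j\Big(\frac2{K\theta_j^2}+\frac h\alpha\Big)=O(K).$$

As $\theta_j\ge\beta/K$, this proves the first estimate.

By (2), $\bar\Delta_j+1/\theta_j=\theta_j\mathbb E[Y_j\xi_j]$. By (14), $\theta_j\mathbb E[Y_j\xi_j^*]=\int_0^\infty\chi(p_j(t))\,dt$. The second estimate follows from the first by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3(b).* By (2), $\sum_j\bar\Delta_j=\int_0^\infty(M_\xi-M)\,dt$ under either policy. For every $t$, HAF minimizes $M_\xi(t)$ and OPF minimizes $M(t)$. Therefore

$$\sum_j\big(\bar\Delta_j^{\rm OPF}-\bar\Delta_j^{\rm HAF}\big)\ge\int_{H+K}^{H+2K}\big(M_\xi^{\rm OPF}-M_\xi^{\rm HAF}\big)\,dt. \tag{18}$$

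Fix $t$ in this interval and write $p=p(t)$. By (13), all the $p_j$ lie in $[a,1-a]$, for some $a\in(0,1/2)$ that depends only on $\beta$.

Let $T_j$ now denote the delays under OPF. Theorem 1 gives $\sum_j\theta_j\sqrt{\operatorname{Var}T_j}=o(K)$. Using $(\xi_j-t)^+\ge(\xi_j-t)\mathbf 1\{Y_j>c_j(t)\}$ and (14), we get

$$M_\xi^{\rm OPF}(t)\ge\sum_j\big[\chi(p_j)-t\theta_jp_j\big]+\sum_j\theta_jp_j\mathbb ET_j-o(K). \tag{19}$$

Write $p=a\mathbf 1+(1-2a)q$ with $q\in[0,1]^K$. Convexity gives $b(\theta p)\le2a\,b(\theta/2)+(1-2a)\,b(\theta q)$. Convexity also extends (7) from the vertices of the cube, so $b(\theta q)\le\sum_j\theta_jq_j\mathbb ET_j$. Since $b(\theta)=\sum_j\theta_j\mathbb ET_j$,

$$\sum_j\theta_jp_j\mathbb ET_j-b(\theta p)\ge a\big(b(\theta)-2b(\theta/2)\big)\ge a\sum_j\frac{\Lambda_j(\theta)^2}{2\mu_j^2}\ge\frac{a\beta^4}{6}K .$$

So (19) exceeds $m_\xi(t)$ by at least $a\beta^4K/6-o(K)$. For large $K$ we have $H+2K\le t_0$, and Lemma 4 shows that (18) is at least $\beta'K^2$.

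Finally, suppose that the $\theta_j$ are equal. Then $\sum_j\mathbb ET_j$ is the same under OPF and FCFS. Under both policies, the average of $|\bar\Delta_j-1/\theta_j-\mathbb ET_j|$ is $o(K)$, by (3), Theorem 1 and (F2). ∎

## VI. Evaluation on the line network

On a line with one source per node, $d$ has a simple geometric description. Put $R_k=r_1+\dots+r_k$ and $R_0=0$. Let $\bar b(z)$ be the sum in (1) with $\Lambda_j$ replaced by $\min\{R_j,z\}$. Then $b(S)\le\bar b(r(S))$, with equality for $S=\{1,\dots,k\}$. Also $\bar b$ is convex on each interval $[R_{k-1},R_k]$. The maximum defining $m$ is thus attained on sets $\{1,\dots,k\}$, with $0\le k\le K$. It follows that $d_k$ is the slope on $[R_{k-1},R_k]$ of the least concave majorant of $\bar b$.

Now take the error-free line of [1]. The inter-satellite links have rate 1, the downlink has a fixed rate $\mu_{\rm DL}$, and each source has rate $\sigma/K$, with $0<\sigma<\min\{1,\mu_{\rm DL}\}$. In the notation of [1], $\sigma=\rho\mu_{\rm DL}$.

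If $\sigma\le1/2$, set $y^*=0$. Otherwise set $y^*=z/\sigma$, where $z$ is the unique solution in $(0,\sigma)$ of

$$-z-\log(1-z)=\frac{(\sigma-z)z^2}{(1-z)^2}. \tag{20}$$

For $0\le y\le1$, define

$$v(y)=\frac{1-y}{(1-\sigma y)^2},\qquad D(y)=v(\max\{y,y^*\}).$$

**Corollary 1.** *On this line, under preemptive OPF and as $K\to\infty$,*

$$\max_s\mathbb E\Big(\frac{T_s}K-D\Big(\frac sK\Big)\Big)^2\to0,\qquad\max_s\Big|\frac{\bar\Delta_s}K-\frac1\sigma-D\Big(\frac sK\Big)\Big|\to0 .$$

*Every policy has $\max_s\mathbb ET_s\ge(D(0)-o(1))K$.*

*Proof.* By Riemann sums, $\bar b(\sigma y)=K\mathcal B(y)+O(1)$ uniformly in $y$, where

$$\mathcal B(y)=\int_0^y\frac{\sigma x}{1-\sigma x}\,dx+(1-y)\frac{\sigma y}{1-\sigma y}.$$

We have $\mathcal B'=\sigma v$, and $v'$ has the sign of $2\sigma-1-\sigma y$. So $\mathcal B$ is concave if $\sigma\le1/2$. Otherwise it is first convex and then concave, with $\mathcal B'(1)=0$. In that case its concave majorant is linear up to the unique positive root of $y\mathcal B'(y)=\mathcal B(y)$, which is (20) with $z=\sigma y$.

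In both cases the majorant has the continuous derivative $\sigma D$. Hence $d_s/K\to D(y)$ whenever $s/K\to y\in(0,1)$. Theorem 1(a) implies $\max_s\mathbb ET_s\ge\max_sd_s$, which gives the last claim. Theorem 1(b) and bounded convergence give

$$\frac1K\sum_s\mathbb E\big(T_s/K-D(s/K)\big)^2\to0. \tag{21}$$

It remains to make (21) uniform in $s$. A new packet sees stationary queues, and it moves at the ticks that find no older packet at its node. Two such packets, placed at different nodes in copies of the same system, cannot cross. So $T_s$ is stochastically decreasing in $s$.

Fix a small $\gamma>0$, and compare source $s$ with the $\lfloor\gamma K\rfloor$ sources on either side of it. Since $D$ is uniformly continuous and $D(1)=0$, (21) controls the downward deviations for all $s$ and the upward deviations for $s>\gamma K$, up to errors that vanish with $\gamma$. We therefore only need an upper bound on $T_1$.

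Add a source $0$ of rate $\gamma$ at node 1. The stationary queues increase stochastically, so the delay of this source dominates the original $T_1$. By Theorem 1(b), that delay is within $o(K)$ of $d_0$ in $L^2$. Moreover $d_0\le\max_{S\ne\emptyset}b(S)/r(S)$, computed in the enlarged network. There are two cases.

- If $r(S)\le\sqrt\gamma$, the ratio is at most $K/(1-\sqrt\gamma)+O(1)$, and $D(0)\ge v(0)=1$.
- If $r(S)>\sqrt\gamma$, removing source $0$ changes $b(S)$ by $O(\gamma K)$. Since $\mathcal B(y)\le\sigma yD(0)$, we get $b(S)\le KD(0)r(S)+O(\gamma K+1)$.

So $\limsup d_0/K\le D(0)+O(\sqrt\gamma)$. Letting $\gamma\to0$ proves the first limit, and (3) gives the second. ∎

The corollary shows two regimes. For $\sigma\le1/2$, the farthest source has, to first order, the delay $K$ of an empty network. For $\sigma>1/2$, all sources in the first fraction $y^*$ of the chain have the same limiting delay and AoI, although their routes have very different lengths.

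Under FCFS, (F2) shows that the mean delay of the farthest source is $-K\log(1-\sigma)/\sigma+O(1)$. Table I evaluates these formulas.

**Table I.** Limiting mean delays divided by $K$. Adding $1/\sigma$ to a delay gives the limit of the corresponding average AoI divided by $K$.

| Load $\sigma$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Worst source, FCFS | 1.39 | 1.53 | 1.72 | 2.01 | 2.56 |
| Worst source, preemptive OPF | 1.00 | 1.03 | 1.12 | 1.32 | 1.75 |
| Average over sources, either policy | 0.77 | 0.88 | 1.03 | 1.26 | 1.73 |
| Fraction $y^*$ of sources equalized by OPF | 0 | 0.46 | 0.74 | 0.89 | 0.97 |

## VII. Conclusions and future work

On sink trees with small $\delta$, a timestamp in each packet is enough for preemptive OPF to reach, to first order, the fairest mean delays available to any scheduler that does not drop packets. For the preemptive rules on the long error-free line, our results also account for the three effects observed in [1]. OPF gives the fairest mean delays and peak ages, it has the same network-wide average AoI as FCFS to first order, and HAF lowers that average by a constant fraction.

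Three cases remain open. The first is the limit of the non-preemptive rules at a fixed load, where the extra term in Theorem 1(c) is not negligible. The second is HAF with erasures, where a loss changes the key of the next packet. The third is cross traffic that leaves for other destinations, as in the dumbbell topology of [1].
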